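# Affine equivariant improvement in simultaneous estimation of normal precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision matrices of $k$ independent Wishart matrices of order $p$ are to be estimated under quadratic loss. Tsukuma and Kubokawa (2006) found an affine equivariant improvement on the usual estimators $(n_i-p-3)S_i^{-1}$ when $k>(p+1)/2$. We show that, for every $p$, such an improvement exists if and only if $k\ge2$. It is a James-Stein type estimator defined by operator scaling.

We then show that $k$ must still be of order $p$ for the improvement to be sizeable. Assume that $4\le k\le p$ and that the common degrees of freedom satisfy $n\ge\max(2p+1,p+7)$. Average the risk over matrix-variate $t$ perturbations of a common precision matrix, with between $1$ and $(n-p-1)/2$ columns. The largest fraction of risk saved by an equivariant estimator dominating the unbiased one then lies between constant multiples of $k/p$ and $(k/p)\log^4(2p/k)$. For estimators satisfying Stein's differential inequality, the same bounds hold at each point where the precision matrices are equal.

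*Key words and phrases:* Affine equivariance, decision theory, empirical Bayes model, information inequality, James-Stein estimator, operator scaling, Wishart distribution.

## 1 Introduction

Several authors have studied how to combine samples when estimating covariance or precision matrices. For scalar parameters, dominance results were given by Berger (1980) and Tsukuma and Kubokawa (2007). Loh (1991) studied affine equivariant estimators of two covariance matrices under the Stein loss, and Hu et al. (2021) gave asymptotically optimal weights for shrinking toward the pooled covariance matrix. For precision matrices under quadratic loss, Tsukuma and Kubokawa (2006), abbreviated to TK, obtained a dominance condition parallel to that of Stein (1981). We ask how far their results can be improved by estimators that do not depend on the coordinates in which the variables are recorded.

Let $S_1,\dots,S_k$ be independent, with
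$$S_i\sim\mathcal W_p(\Lambda_i^{-1},n_i),\qquad \nu_i=n_i-p-1>2 .$$
An estimator $\delta=(\delta_1,\dots,\delta_k)$ of $\Lambda=(\Lambda_1,\dots,\Lambda_k)$ consists of symmetric matrices and has risk
$$R(\delta,\Lambda)=E\sum_{i=1}^k\operatorname{tr}(\delta_i-\Lambda_i)^2 .$$
The unbiased and the usual estimators are
$$\delta_i^{UB}=\nu_iS_i^{-1},\qquad \delta_i^{US}=(\nu_i-4\gamma)S_i^{-1},$$
and the latter dominates the former for $0<\gamma<1$. We call $\delta$ *(affine) equivariant* if, for every nonsingular $A$,
$$\delta_i(AS_1A^t,\dots,AS_kA^t)=(A^t)^{-1}\delta_i(S)A^{-1}.\tag{1.1}$$

TK gave three explicit improvements on $\delta^{US}$ in their Section 6.2. For $p\ge2$ only one of them is equivariant. It adds a multiple of $(S_1+\dots+S_k)^{-1}$, as suggested by an empirical Bayes model, and their Corollary 6.2 establishes dominance when
$$4k\gamma>p+1.\tag{1.2}$$
We show that (1.2) is unnecessary for the existence of an equivariant improvement, but that it has the right order for saving a fixed fraction of the risk in that model.

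Section 2 collects risk identities. Section 3 constructs an equivariant enlargement estimator which dominates $\delta^{US}$ for all $p$, all $\gamma>0$ and all $k\ge2$. Section 4 gives an equivariant pooling estimator which dominates $\delta^{UB}$ for $k\ge4$. Section 5 treats equal degrees of freedom $n\ge\max(2p+1,p+7)$ and $k\le p$. It bounds from below the average risk of every equivariant estimator dominating $\delta^{UB}$, and shows that for $k\ge4$ the saving of the pooling estimator is optimal up to a factor of order $\log^4(2p/k)$. Whether a logarithmic factor is needed is left open.

Finally, since the loss is not invariant, equivariant dominance amounts to dominance under a whole family of losses. For normal means, such questions go back to Brown (1975), and improved estimators under matrix loss were given by Abu-Shanab, Kent and Strawderman (2012) and Matsuda and Strawderman (2022).

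## 2 Risk of equivariant estimators

For $k$-tuples of symmetric matrices, put $F\circ G=\sum_i\operatorname{tr}F_iG_i$ and $\|G\|^2=G\circ G$. The Euclidean norm of a vector is $|\cdot|$, and inequalities between matrices refer to the Loewner order. Let $\mathcal D_i$ be the gradient in $S_i$ with respect to the trace inner product. For $G=G(S)$, let $J_i$ be the derivative of $G_i$ with respect to $S_i$, a linear map on symmetric matrices. The divergence of $G$ is $\mathcal D\circ G=\sum_i\operatorname{Tr}J_i$, where $\operatorname{Tr}$ is the trace of such a map.

We need the Wishart identity of Haff (1979) in the following form.

**Lemma 2.1** *Let $G$ be locally Lipschitz, with $E\|G\|^2<\infty$ and $\mathcal D\circ G\ge0$ almost everywhere. Then*
$$R(\delta^{US}+4G,\Lambda)-R(\delta^{US},\Lambda)=16E\big[\|G\|^2-\mathcal D\circ G-2\gamma S^{-1}\circ G\big].\tag{2.1}$$

**Proof.** It suffices to show that $E[(\delta^{UB}-\Lambda)\circ G]=-2E[\mathcal D\circ G]$. The log density has gradient $(\delta^{UB}-\Lambda)/2$, so this is integration by parts when $G$ has compact support.

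In general, multiply $G$ by $\chi(\eta\sum_i\operatorname{tr}(S_i+S_i^{-1}))$, where $\chi$ is smooth and nonincreasing, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The gradient of this factor tends to zero as $\eta\downarrow0$. It is bounded by a constant times $1+\|S^{-1}\|$, which is square integrable. Dominated and monotone convergence give the identity. ■

Let $G$ satisfy (1.1). For a constant matrix $Q>0$, put $\tilde S_i=Q^{1/2}S_iQ^{1/2}$ and $\mathcal Q(H)=QHQ$. Then $G_i(S)=Q^{1/2}G_i(\tilde S)Q^{1/2}$, and hence
$$\|G(S)\|^2=\sum_i\operatorname{tr}\{QG_i(\tilde S)\}^2,\qquad \mathcal D\circ G(S)=\sum_i\operatorname{Tr}\{J_i(\tilde S)\mathcal Q\}.\tag{2.2}$$
At a given point $S$ we may use (2.2) with any convenient $Q$.

Similarly, define $R_Q(\delta,\Lambda)=E\sum_i\operatorname{tr}\{Q(\delta_i-\Lambda_i)\}^2$ for $Q\ge0$. If $\delta$ is equivariant and $Q>0$, then
$$R_Q(\delta,\Lambda)=R(\delta,Q^{1/2}\Lambda Q^{1/2}).\tag{2.3}$$
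So if one equivariant estimator has risk everywhere at most the finite risk of another, the same holds for $R_Q$ with $Q>0$, and by continuity with $Q\ge0$.

## 3 An equivariant enlargement estimator

### 3.1 The estimator and its dominance property

Let $P=P(S)$ be the positive definite solution of
$$\sum_{i=1}^kS_iPS_i=P^{-1}.\tag{3.1}$$
This is the equation of operator scaling (Gurvits (2004)). It selects coordinates in which $\sum_iS_i^2=I$. Enlarging each $\delta_i^{US}$ by a multiple of $S_i$ in those coordinates gives
$$\delta_i^{OS}=\delta_i^{US}+4\beta\,PS_iP .$$

**Theorem 3.1** *Let $k\ge2$, $\gamma\ge0$ and $\beta>0$, and put $\beta_0=k-2+2k\gamma$. For every $p$, the estimator $\delta^{OS}$ is equivariant and*
$$R(\delta^{OS},\Lambda)-R(\delta^{US},\Lambda)\le16\beta(\beta-\beta_0)\,E\sum_i\operatorname{tr}(PS_iP)^2,$$
*with equality when $p=1$. In particular, $\delta^{OS}$ dominates $\delta^{US}$ if $0<\beta<\beta_0$.*

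For $p=1$ this is Corollary 6.3 of TK. Thus the whole scalar range of $\beta$ remains valid in every dimension. The case $\gamma=0$ gives an equivariant enlargement of $\delta^{UB}$ that dominates it whenever $k\ge3$.

**Corollary 3.1** *For every $p$, the estimator $((n_i-p-3)S_i^{-1})_{i\le k}$ is dominated by an equivariant estimator if and only if $k\ge2$.*

**Remark 3.1** For $k=2$, simultaneous diagonalization of $S_1$ and $S_2$ gives
$$\delta_1^{OS}=\delta_1^{US}+4\beta(S_1+S_2S_1^{-1}S_2)^{-1},$$
and symmetrically for $\delta_2^{OS}$. Dominance holds for $0<\beta<4\gamma$. ■

### 3.2 Proofs

Throughout this subsection, $G_i=PS_iP$.

**Lemma 3.1** *Equation (3.1) has a unique positive definite solution. It is smooth in $S$, both $P$ and $G$ satisfy (1.1), and $0<G_i\le S_i^{-1}$.*

**Proof.** The function $P\mapsto\frac12\sum_i\operatorname{tr}(S_iP)^2-\log\det P$ has positive definite Hessian, and it tends to infinity both at the boundary of the cone and at infinity. Its stationarity equation is (3.1). This gives existence, uniqueness and smoothness, and uniqueness gives equivariance.

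With $\tilde S_i=P^{1/2}S_iP^{1/2}$, equation (3.1) reads $\sum_i\tilde S_i^2=I$. Hence $\tilde S_i\le I\le\tilde S_i^{-1}$, which gives $G_i\le S_i^{-1}$. ■

Consider a point at which $\sum_iS_i^2=I$, so that $P=I$ and $G_i=S_i$. Identify matrices with elements of $\mathbb C^p\otimes\mathbb C^p$, and put
$$L_i=S_i\otimes I+I\otimes S_i,\qquad \Phi=\sum_iS_i\otimes S_i .$$
Since $2(I-\Phi)=\sum_i(S_i\otimes I-I\otimes S_i)^2$, we have $0\le\Phi\le I$. If $S_i$ moves in the direction $H$, then (3.1) gives $L_iH+\Phi\dot P=-\dot P$, while $\dot G_i=H+L_i\dot P$. Therefore
$$\sum_iJ_i=kI-\sum_iL_i(I+\Phi)^{-1}L_i.\tag{3.2}$$
The next lemma bounds the last sum independently of $p$.

**Lemma 3.2** *Let $S_i>0$ and $\sum_iS_i^2=I$. For a unit vector $\psi\in\mathbb C^p$, put $e=\psi\otimes\psi$ and $\sigma=\sum_i(\psi^*S_i\psi)^2$. Then $\sigma\le1$ and*
$$\sum_ie^*L_i(I+\Phi)^{-1}L_ie\le3-\sigma .$$

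**Proof.** Put $y_j=S_j\psi$ and $s_j=\psi^*y_j>0$. The Gram matrix $K=(y_j^*y_l)$ has trace one, so $\sigma\le1$.

Let $Z$ be the matrix with columns $y_j\otimes y_j/s_j$. The Cauchy-Schwarz inequality gives $y_jy_j^*/s_j\le S_j$, whence $ZZ^*\le\Phi\le I$. For $u\in\mathbb R^k$ put $x_u=\sum_iu_iL_ie$, so that $Z^*x_u=2Ku$. Since
$$x^*(I+ZZ^*)^{-1}x=\min_b\{|x-Zb|^2+|b|^2\},$$
every $b\in\mathbb C^k$ satisfies
$$x_u^*(I+\Phi)^{-1}x_u-|x_u|^2\le-4\operatorname{Re}b^*Ku+|b|^2+|Zb|^2.\tag{3.3}$$

Take a real orthonormal basis $u_1,\dots,u_k$ with $u_1=(s_1,\dots,s_k)^t/\sqrt\sigma$. The sum to be bounded equals $\sum_lx_{u_l}^*(I+\Phi)^{-1}x_{u_l}$, and $\sum_l|x_{u_l}|^2=2+2\sigma$. Put $a=u_1^tKu_1$ and $\tau=\sum_{l\ge2}|Ku_l|^2$. Projecting $\sum_js_jy_j/\sqrt\sigma$ onto $\psi$ shows that $a\ge\sigma$. Also $a\le1$, and $\operatorname{tr}K^2\le a^2+2\tau$ because $K$ is Hermitian.

For $l\ge2$, choose $b=Ku_l$. The right side of (3.3) is then at most $-2|Ku_l|^2$. For $l=1$, choose $b=\sigma u_1$, for which
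$$|Zb|^2=\sigma\Big|\sum_jy_j\otimes y_j\Big|^2\le\sigma\operatorname{tr}K^2 .$$
Adding these bounds and using $\sigma\le a\le1$, we find that the sum is at most
$$
\begin{aligned}
2+2\sigma+\sigma^2+\sigma(a^2-4a)-2(1-\sigma)\tau&\le2+2\sigma-3\sigma^2+\sigma^3\\
&=3-\sigma-(1-\sigma)^3 .\qquad■
\end{aligned}
$$

**Proof of Theorem 3.1.** Use (2.2) with $Q=P(S)$, so that $\sum_i\tilde S_i^2=I$. Form $L_i$, $\Phi$ and $J=\sum_iJ_i$ at $\tilde S$. We claim that, for all $\psi\in\mathbb C^p$ and $e=\psi\otimes\psi$,
$$e^*Je\ge(k-2)\sum_i(\psi^*\tilde S_i\psi)^2.\tag{3.4}$$
By homogeneity we may take $|\psi|=1$. For $k\ge3$, (3.2) and Lemma 3.2 give $e^*Je\ge k-3+\sigma\ge(k-2)\sigma$. For $k=2$, the matrix $\tilde S_2=(I-\tilde S_1^2)^{1/2}$ commutes with $\tilde S_1$. Then $L_i$ commutes with $\Phi$, and $\sum_iL_i^2=2(I+\Phi)$ gives $J=0$.

Now let $\psi$ be circular complex normal with $E\psi\psi^*=Q$. Then $E[ee^*]=2\mathcal Q$ on symmetric tensors, and
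$$E(\psi^*\tilde S_i\psi)^2=(\operatorname{tr}Q\tilde S_i)^2+\operatorname{tr}(Q\tilde S_i)^2\ge2\operatorname{tr}(Q\tilde S_i)^2 .$$
Taking expectations in (3.4) and using (2.2), we obtain
$$\mathcal D\circ G\ge(k-2)\|G\|^2 .$$

Next, in an eigenbasis of $S_i$ with eigenvalues $l_a$,
$$\operatorname{tr}S_i^{-1}PS_iP=\sum_{a,b}P_{ab}^2\,l_a/l_b\ge\operatorname{tr}P^2 .$$
Also $\|G\|^2=\operatorname{tr}\{Q\Phi(Q)\}\le\operatorname{tr}P^2$. Hence $S^{-1}\circ G\ge k\|G\|^2$.

By Lemma 3.1, $E\|G\|^2<\infty$, so Lemma 2.1 applied to $\beta G$ gives the inequality. For $p=1$ we have $G=S/\|S\|^2$, and both bounds are equalities. ■

**Proof of Corollary 3.1.** For $k\ge2$, take $\gamma=1/2$ in Theorem 3.1. For $k=1$, equivariance forces $\delta(I)$ to commute with all orthogonal matrices, so $\delta=bS_1^{-1}$ for a scalar $b$. With $Q=vv^t$,
$$R_Q(\delta,\Lambda)=(v^t\Lambda_1v)^2E(b/\chi^2_{\nu_1+2}-1)^2 ,$$
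which is uniquely minimized at $b=\nu_1-2$. The observation following (2.3) completes the proof. ■

## 4 An equivariant pooling estimator

Let $\bar S=k^{-1}\sum_iS_i$. We measure the heterogeneity of the samples in the direction where it is greatest:
$$\rho^2=\max_{v\ne0}\sum_{i=1}^k\Big(\frac{v^tS_iv}{v^t\bar Sv}-1\Big)^2 .$$
For a constant $\varepsilon>0$, define the equivariant estimator
$$\delta_i^{PL}=\delta_i^{UB}+\frac{k}{2(\rho^2+\varepsilon)}\,\bar S^{-1}(S_i-\bar S)\bar S^{-1}.$$

**Theorem 4.1** *For $k\ge4$ and every $p$, the estimator $\delta^{PL}$ dominates $\delta^{UB}$, and*
$$R(\delta^{UB},\Lambda)-R(\delta^{PL},\Lambda)\ge\frac{k^2}4E\Big[\frac{(\operatorname{tr}\bar S^{-1})^2}{\rho^2+\varepsilon}\Big].$$

**Proof.** Put $\phi=(\rho^2+\varepsilon)^{-1}$ and $G_i=\phi\,\bar S^{-1}(S_i-\bar S)\bar S^{-1}$. The function $\rho$ is invariant and locally Lipschitz, and we work at a point where it is differentiable. Use (2.2) with $Q=\bar S^{-1}$, and write $\tilde S_i=I+Y_i$. Then $\sum_iY_i=0$ and $\rho=N(Y)$, where $N$ is the norm
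$$N(Y)=\max_{|v|=1}|(v^tY_iv)_i|=\max_{|b|=1}\Big\|\sum_ib_iY_i\Big\|_{\rm op}.$$
The second expression shows that $\sum_i(u^tY_iv)^2\le\rho^2$ for unit vectors $u,v$. Expanding in an eigenbasis of $Q$, we obtain
$$\|G\|^2\le\phi^2\rho^2(\operatorname{tr}Q)^2\le\phi(\operatorname{tr}Q)^2.\tag{4.1}$$
This is integrable, since $\bar S^{-1}\le kS_1^{-1}$.

At $\tilde S$ the derivatives are
$$J_i(H)=\phi\{(1-1/k)H-(HY_i+Y_iH)/k\}+\operatorname{tr}(H\mathcal D_i\phi)Y_i .$$
The terms $HY_i+Y_iH$ sum to zero, so
$$\mathcal D\circ G=(k-1)\phi\operatorname{Tr}\mathcal Q+\sum_i\operatorname{tr}(QY_iQ\,\mathcal D_i\phi).$$
The last sum is the derivative of $\phi$ in the direction $(QY_iQ)_i$. This direction leaves the mean of the $\tilde S_i$ fixed, so the derivative of $\rho$ along it is at most $N((QY_iQ)_i)\le\rho\operatorname{tr}Q^2$. The sum is therefore at least $-2\phi\operatorname{tr}Q^2$.

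Since $\operatorname{Tr}\mathcal Q=\{(\operatorname{tr}Q)^2+\operatorname{tr}Q^2\}/2$, for $k\ge4$ we get
$$\mathcal D\circ G\ge\phi\Big\{\frac{k-1}2(\operatorname{tr}Q)^2+\frac{k-5}2\operatorname{tr}Q^2\Big\}\ge\frac k4\phi(\operatorname{tr}Q)^2.\tag{4.2}$$
Now apply Lemma 2.1 to $(k/8)G$ with $\gamma=0$. ■

## 5 Limit of improvement in the empirical Bayes model

### 5.1 Bounds on the saving

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line. We assume that
$$n_1=\dots=n_k=n,\qquad \nu=n-p-1\ge\max(p,6).\tag{5.1}$$
For $\Gamma>0$ and an integer $r$ with $0\le r\le\nu/2$, let $\Pi_{r,\Gamma}$ be the distribution of
$$\Lambda_i=\Gamma^{1/2}(I+X_iX_i^t)\Gamma^{1/2},\qquad i=1,\dots,k,$$
where the $X_i$ are independent $p\times r$ matrices with density proportional to $\det(I+XX^t)^{-n/2}$.

For $r\ge p$ this is the second prior in Section 5 of TK, with $m_i=r-p-1$. For $r=1$ it is a rank one perturbation of $\Gamma$. For $r=0$ it is the point mass at $\Lambda_1=\dots=\Lambda_k=\Gamma$. The fraction of risk saved by $\delta$ is
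$$\operatorname{Sav}_{r,\Gamma}(\delta)=1-\frac{\int R(\delta,\Lambda)\,d\Pi_{r,\Gamma}}{\int R(\delta^{UB},\Lambda)\,d\Pi_{r,\Gamma}} .$$

**Theorem 5.1** *Assume (5.1), $k\le p$ and $1\le r\le\nu/2$. Let $\delta$ be any equivariant estimator with $R(\delta,\Lambda)\le R(\delta^{UB},\Lambda)$ for all $\Lambda$. Then, for every $\Gamma$,*
$$\operatorname{Sav}_{r,\Gamma}(\delta)\le C\,\frac kp\log^4\frac{2p}k.\tag{5.2}$$

No smoothness of $\delta$ is required. For estimators obtained by Stein's method, the averaging can be removed.

**Corollary 5.1** *Assume (5.1) and $k\le p$. Let $\delta=\delta^{UB}+4G$ be equivariant, locally Lipschitz and of finite risk, with*
$$\|G\|^2\le\mathcal D\circ G\quad\text{almost everywhere.}\tag{5.3}$$
*Then (5.2) also holds for $r=0$.*

For $G=-\mathcal D\log f$, inequality (5.3) is $\mathcal D\circ\mathcal Df\le0$. The corollary therefore limits every equivariant estimator of finite risk that Theorem 2.1 of TK produces from a $C^2$ function $f$. By (4.1) and (4.2), it also covers $\delta^{PL}$, which nearly attains the bound.

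**Theorem 5.2** *Assume (5.1), $k\ge4$ and $0\le r\le\nu/2$, and take $\varepsilon=1/n$. Then, for every $\Gamma$,*
$$\operatorname{Sav}_{r,\Gamma}(\delta^{PL})\ge c\,\frac k{k+p}.$$

Hence, under (5.1) with $k\ge4$ and $1\le r\le\nu/2$, the best saving among equivariant estimators dominating $\delta^{UB}$ tends to zero if and only if $k/p\to0$.

**Remark 5.1** The limit comes from requiring equivariance and dominance together. The equivariant estimator $(kn-p-1)(\sum_jS_j)^{-1}$ saves at least $1-1/k$ when $r=0$, by (5.4) below. On the other hand, if $p_0=kp(p+1)/2\ge3$, the James-Stein type estimator of TK dominates $\delta^{UB}$ with gain $4(p_0-2)^2E\|S\|^{-2}$. By Jensen's inequality, it saves at least $cp/n$ at $\Gamma=I$, whatever $k$ is. ■

### 5.2 Proofs

Put $m=n-r$, $\mu=\nu-r$ and $M=\mu/2+1$. By (2.3), the average of $R$ under $\Pi_{r,\Gamma}$ is the average of $R_\Gamma$ under $\Pi_{r,I}$. Unless stated otherwise, $E$ now refers to the joint distribution under $\Pi_{r,I}$.

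The joint density of $(S_i,X_i)$ is proportional to
$$(\det S_i)^{\nu/2}\exp\{-(\operatorname{tr}S_i+\operatorname{tr}X_i^tS_iX_i)/2\}.$$
Thus $S_i\sim\mathcal W_p(I,m)$ marginally, and given $S_i$ the columns of $X_i$ are independent $\mathcal N_p(0,S_i^{-1})$.

We use two standard facts about $W\sim\mathcal W_p(I,m)$; see Muirhead (1982, Theorem 3.2.11) and Haff (1979). First, if $V$ has $j$ orthonormal columns, then $(V^tW^{-1}V)^{-1}\sim\mathcal W_j(I,m-p+j)$. Second, with $\mu=m-p-1$, the matrix $U=\mu W^{-1}-I$ has mean zero and
$$E[U_{ab}U_{a'b'}]=\frac{2\delta_{ab}\delta_{a'b'}+\mu(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})}{(\mu+1)(\mu-2)},\tag{5.4}$$
where $\delta_{ab}$ is Kronecker's delta.

Formula (5.4), with $\nu$ in place of $\mu$, shows that $R_Q(\delta^{UB},\Lambda)$ lies between $1/\nu$ and $2/(\nu-2)$ times $\sum_i(\operatorname{tr}Q\Lambda_i)^2$. For a unit vector $v$, the variable $v^t\Lambda_iv$ is distributed as $1+\chi^2_r/\chi^2_{\mu+2}$, with independent numerator and denominator. Its second moment is bounded because $\mu\ge\max(r,3)$. Minkowski's inequality gives
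$$\frac k\nu(\operatorname{tr}\Gamma)^2\le\int R(\delta^{UB},\Lambda)\,d\Pi_{r,\Gamma}\le C\frac k\nu(\operatorname{tr}\Gamma)^2.\tag{5.5}$$

Let $\delta=\delta^{UB}+H$ be as in Theorem 5.1. The saving is at most one, so we may assume that $p\ge128$. Put $T=\sqrt{pM}/16$. Since $M\ge\nu/4\ge p/4$,
$$4\le\sqrt{p\nu}/32\le T\le M/8.\tag{5.6}$$

For a unit vector $v$, put $y_i(v)=v^tS_i^{-1}v$, which is distributed as $1/\chi^2_{2M}$. For $a\in\mathbb C^k$ with $|a|\le T$, we have $E[y_i(v)^{a_i}]=2^{-a_i}\Gamma(M-a_i)/\Gamma(M)$, where $\Gamma(\cdot)$ is the gamma function. Define
$$w_{a,v}=\prod_i\frac{y_i(v)^{a_i}}{E[y_i(v)^{a_i}]},\qquad B_i(a)=\int E[v^tH_iv\;w_{a,v}]\,dv,$$
where $dv$ is the uniform distribution on the unit sphere. Write $B=(B_1,\dots,B_k)$, and let $e_1,\dots,e_k$ be the standard basis.

The first lemma is a difference version of the information inequality argument of Hodges and Lehmann (1951).

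**Lemma 5.1** *If $a\in[0,\infty)^k$ and $|a|\le T/2$, then*
$$|B(a)|^2+2\sum_i\{B_i(a+e_i)-B_i(a)\}\le0 .$$

**Proof.** Fix $v$, and tilt the prior by $\prod_i|X_i^tv|^{2a_i}$. This is possible because $r\ge1$. Before tilting, $|X_i^tv|^2/y_i(v)$ is $\chi^2_r$ and independent of $S$. After tilting it is $\chi^2_{r+2a_i}$ and independent of $S$, and the density of $S$ is multiplied by $w_{a,v}$.

The posterior mean of $v^t(\delta_i^{UB}-\Lambda_i)v$ is therefore $(\mu-2a_i)y_i(v)-1$. The moment formula above gives
$$\{(\mu-2a_i)y_i(v)-1\}w_{a,v}=w_{a+e_i,v}-w_{a,v}.$$
Integrate $R_{vv^t}(\delta,\Lambda)\le R_{vv^t}(\delta^{UB},\Lambda)$ against the tilted prior. The right side has a finite integral since $2M-2a_i>4$, and we obtain
$$\sum_iE\big[(v^tH_iv)^2w_{a,v}+2\,v^tH_iv\,(w_{a+e_i,v}-w_{a,v})\big]\le0 .$$
Average over $v$ and apply Jensen's inequality to the first term. ■

The second lemma reflects the fact that a weak perturbation in an unknown direction is hard to detect; compare Onatski, Moreira and Hallin (2013).

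**Lemma 5.2** *On $|a|\le T$, the function $B_i$ is holomorphic and $|B_i(a)|^2\le CE[\operatorname{tr}H_i^2]/p$.*

**Proof.** By (5.5), $E\|H\|^2<\infty$. Locally in $a$, the function $|w_{a,v}|$ has a square integrable bound, so $B_i$ is holomorphic. By the Cauchy-Schwarz inequality,
$$|B_i(a)|^2\le E[\operatorname{tr}H_i^2]\iint q^2\,E[w_{a,v}\overline{w_{a,v'}}]\,dv\,dv',\qquad q=v^tv'.\tag{5.7}$$
The inner expectation is a product over the samples. Consider one factor, with exponent $z$, where $|z|\le M/8$, and take $|q|<1$. Put $x=z+\bar z$ and $\kappa=M+\frac12-x$.

Restricting to the plane of $v$ and $v'$, we can write
$$y(v)=u^tWu/\det W,\qquad y(v')=u'^tWu'/\det W .$$
Here $W\sim\mathcal W_2(I,2M+1)$, and $u,u'$ are unit vectors with $|u^tu'|=|q|$. We have
$$E(\det W)^{-x}=4^{-x}\frac{\Gamma(\kappa)\Gamma(M-x)}{\Gamma(M+\frac12)\Gamma(M)},$$
and tilting by $(\det W)^{-x}$ changes the degrees of freedom to $2\kappa$. Under the tilted law, $(u^tWu,u'^tWu')$ has the bivariate gamma distribution of Kibble (1941). Its moment of order $(z,\bar z)$ is
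$$2^x\frac{|\Gamma(\kappa+z)|^2}{\Gamma(\kappa)^2}F(q^2),\qquad F(s)={}_2F_1(-z,-\bar z;\kappa;s).$$
With $g(z)=\Gamma(M+\frac12-z)/\Gamma(M-z)$, the factor under consideration therefore equals
$$\frac{g(z)g(\bar z)}{g(0)g(z+\bar z)}F(q^2).\tag{5.8}$$

For $|\omega|\le M/4$,
$$(\log g)''(\omega)=\sum_{j\ge0}\big\{(M+\tfrac12-\omega+j)^{-2}-(M-\omega+j)^{-2}\big\}=O(M^{-2}).$$
Hence the ratio in (5.8) is at most $\exp(C|z|^2/M^2)$.

The series $F$ has nonnegative coefficients and satisfies
$$s(1-s)F''+\{\kappa-(1-x)s\}F'=|z|^2F .$$
On $[0,1]$ the expression in braces is at least $M-\frac12-|x|\ge M/2$. So $F'/F\le2|z|^2/M$, and $F(q^2)\le\exp(2|z|^2q^2/M)$.

Multiplying over the samples and using (5.6), we get $E[w_{a,v}\overline{w_{a,v'}}]\le C\exp(pq^2/128)$. The moments of $pq^2$ are at most those of $\chi^2_1$, so the double integral in (5.7) is at most $C/p$. ■

**Proof of Theorem 5.1.** Put $\theta=(k/p)\log^4(2p/k)$ and $b_i=(E[\operatorname{tr}H_i^2]/p)^{1/2}$. Dominance and (5.5) give $E\|H\|^2\le Ckp^2/\nu$, so $\sum_ib_i\le Ck\sqrt{p/\nu}$.

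By Lemma 5.2 and Cauchy's estimates, $|\partial_iB_i|\le Cb_i/T$ and $|\partial_i^2B_i|\le Cb_i/T^2$ on $|a|\le3T/4$. Write $\operatorname{div}B=\sum_i\partial_iB_i$. For $|a|\le T/2$, (5.6) now yields
$$|\operatorname{div}B(a)|\le\frac{Ck}\nu,\qquad\Big|\sum_i\{B_i(a+e_i)-B_i(a)\}-\operatorname{div}B(a)\Big|\le\frac{Ck}{\nu p}.\tag{5.9}$$

We first bound $\operatorname{div}B(0)$. Let $\zeta_1,\dots,\zeta_k$ be independent with density $2\sin^2\pi s$ on $[0,1]$, the density of least Fisher information used by Bickel (1981). Its Fisher information is $4\pi^2$. With $h=T/(2\sqrt k)$, define
$$D(z)=-\frac\nu kE_\zeta[(\operatorname{div}B)(zh\zeta)],\qquad|z|\le1 .$$
This function is holomorphic and real on the real axis, and $|D|\le C$ by (5.9).

For $0<z\le1$, integration by parts and the Cauchy-Schwarz inequality, followed by Lemma 5.1 and (5.9), give
$$D(z)^2\le\frac{\nu^2}{k^2}\,\frac{4\pi^2k}{z^2h^2}\,E_\zeta|B(zh\zeta)|^2\le\frac{Ck}{pz^2}\Big(|D(z)|+\frac1p\Big).$$
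Since $1/p\le k/(pz^2)$, it follows that $z^2|D(z)|\le Ck/p$.

Let $D_j$ be the Taylor polynomial of $D$ of degree $j=\lceil\log_2(2p/k)\rceil$. On $[0,1/2]$ we have $|D-D_j|\le C2^{-j}\le Ck/p$, so $|z^2D_j(z)|\le Ck/p$ there. Markov's inequality states that a polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le4d^2\max|f|$ on this interval. Apply it twice to $z^2D_j(z)$, whose second derivative at zero is $2D(0)$. This gives $|D(0)|\le C\theta$.

Put $U_i=\mu S_i^{-1}-I=E[\delta_i^{UB}-\Lambda_i\mid S]$. By (5.9),
$$\ell:=-\sum_i\int E[v^tU_iv\;v^tH_iv]\,dv=-\sum_i\{B_i(e_i)-B_i(0)\}\le C\theta\frac k\nu.\tag{5.10}$$

It remains to bound the gain
$$\Delta(Q)=\int\{R_Q(\delta^{UB},\Lambda)-R_Q(\delta,\Lambda)\}\,d\Pi_{r,I}.$$
This is an orthogonally invariant quadratic form in $Q$, hence a linear combination of $(\operatorname{tr}Q)^2$ and $\operatorname{tr}Q^2$. Since $\operatorname{tr}\Gamma^2/(\operatorname{tr}\Gamma)^2$ lies in $[1/p,1]$, for any unit vector $v$ we have
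$$\Delta(\Gamma)\le(\operatorname{tr}\Gamma)^2\max\{\Delta(vv^t),\ \Delta(I)/p^2\}.\tag{5.11}$$

For the first term, averaging over $v$ gives
$$0\le\Delta(vv^t)=2\ell-\sum_i\int E(u^tH_iu)^2\,du .$$
Hence $\Delta(vv^t)\le2\ell$ and, by Jensen's inequality, $\sum_iE(\operatorname{tr}H_i)^2\le2p^2\ell$.

For the second term, we use
$$p(p+2)\int v^tU_iv\;v^tH_iv\,dv=2\operatorname{tr}U_iH_i+\operatorname{tr}U_i\operatorname{tr}H_i ,$$
together with $E(\operatorname{tr}U_i)^2=2p(p+\mu)/\{(\mu+1)(\mu-2)\}\le Cp/\nu$, which follows from (5.4). These give
$$
\begin{aligned}
\Delta(I)\le-2\sum_iE\operatorname{tr}U_iH_i&=p(p+2)\ell+\sum_iE[\operatorname{tr}U_i\operatorname{tr}H_i]\\
&\le p(p+2)\ell+p^2\ell+Ckp/\nu .
\end{aligned}
$$
By (5.10) and (5.11), $\Delta(\Gamma)\le C\theta k(\operatorname{tr}\Gamma)^2/\nu$. Dividing by the lower bound in (5.5) proves (5.2). ■

**Proof of Corollary 5.1.** Use the same function $G$ in the model with $n+1$ degrees of freedom. It is square integrable there, because the density with parameters $(\Lambda,n+1)$ is bounded by a multiple of the density with parameters $(\Lambda/2,n)$.

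By Lemma 2.1, in either model the gain over the unbiased estimator is $16E[\mathcal D\circ G-\|G\|^2]\ge0$. Theorem 5.1 thus applies with $n+1$ degrees of freedom and $r=1$. Under that prior the $S_i$ are marginally independent $\mathcal W_p(\Gamma^{-1},n)$, so the average gain equals the gain of $\delta$ at $\Lambda_1=\dots=\Lambda_k=\Gamma$ in the original model. By (5.5), the denominators of the two savings agree up to an absolute factor. ■

**Proof of Theorem 5.2.** Under $\Pi_{r,\Gamma}$ the $S_i$ are marginally independent $\mathcal W_p(\Gamma^{-1},m)$, where $m\ge\max(n/2,p,5)$. The invariant statistic $\rho$ is ancillary for $\Gamma$, so it is independent of the complete sufficient statistic $\bar S$ by Basu's theorem. By Jensen's inequality, $(\operatorname{tr}\bar S^{-1})^2$ has marginal mean at least $(\operatorname{tr}\Gamma)^2/n^2$. In view of Theorem 4.1, (5.5) and $\nu\ge n/3$, it suffices to prove for $\Gamma=I$ that
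$$\Pr\{\rho^2\le C(k+p)/m\}\ge1/4.\tag{5.12}$$

Fix a unit vector $v$ and put $\xi_i=(v^tS_iv)^{1/2}-\sqrt m$. Then $v^tS_iv-m=2\sqrt m\,\xi_i+\xi_i^2$, and $E\xi_i^4\le E(\chi_m^2-m)^4/m^2\le C$. The $\ell_2$ and $\ell_4$ norms of $\xi$ are 1-Lipschitz functions of a standard normal vector, with means at most $C\sqrt k$ and $Ck^{1/4}$. By Gaussian concentration, with probability at least $1-2e^{-8p}$,
$$|(v^tS_iv-m)_i|\le2\sqrt m\,(C\sqrt k+4\sqrt p)+(Ck^{1/4}+4\sqrt p)^2\le C\sqrt{m(k+p)} .$$

The sphere has a $1/4$-net of at most $9^p$ points, and the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net (Vershynin (2012), Lemmas 5.2 and 5.4). Hence $N((S_i-mI)_i)\le C\sqrt{m(k+p)}$ with probability at least $0.99$.

The least singular value of a $km\times p$ standard normal matrix is at least $\sqrt{km}-\sqrt p-s$ with probability at least $1-e^{-s^2/2}$ (Vershynin (2012), Corollary 5.35). Take $s=\sqrt{km}/4$. Since $km\ge\max(4p,20)$, we get $\bar S\ge(m/16)I$ with probability at least $0.46$.

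Centering a vector does not increase its norm, so on the intersection of the two events
$$\rho\le\frac{16}mN((S_i-mI)_i)\le C\sqrt{\frac{k+p}m}.$$
This proves (5.12). ■

## References

[1] Abu-Shanab, R., Kent, J.T. and Strawderman, W.E. (2012). Shrinkage estimation with a matrix loss function, *Electron. J. Statist.*, **6**, 2347–2355.

[2] Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters, *Ann. Statist.*, **8**, 545–571.

[3] Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Ann. Statist.*, **9**, 1301–1309.

[4] Brown, L.D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters), *J. Amer. Statist. Assoc.*, **70**, 417–427.

[5] Gurvits, L. (2004). Classical complexity and quantum entanglement, *J. Comput. System Sci.*, **69**, 448–484.

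[6] Haff, L.R. (1979). An identity for the Wishart distribution with applications, *J. Multivariate Anal.*, **9**, 531–544.

[7] Hodges, J.L. and Lehmann, E.L. (1951). Some applications of the Cramér-Rao inequality. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

[8] Hu, Z., Hu, Z., Dong, K., Tong, T. and Wang, Y. (2021). A shrinkage approach to joint estimation of multiple covariance matrices, *Metrika*, **84**, 339–374.

[9] Kibble, W.F. (1941). A two-variate gamma type distribution, *Sankhyā*, **5**, 137–150.

[10] Loh, W.-L. (1991). Estimating covariance matrices, *Ann. Statist.*, **19**, 283–296.

[11] Matsuda, T. and Strawderman, W.E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity, *Biometrika*, **109**, 503–519.

[12] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*, Wiley, New York.

[13] Onatski, A., Moreira, M.J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data, *Ann. Statist.*, **41**, 1204–1231.

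[14] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

[15] Tsukuma, H. and Kubokawa, T. (2006). Simultaneous estimation of normal precision matrices, Discussion Paper CIRJE-F-459, University of Tokyo. Published in *J. Statist. Studies*, **26** (2007), 119–138.

[16] Tsukuma, H. and Kubokawa, T. (2007). Minimax estimation of normal precisions via expansion estimators, Discussion Paper CIRJE-F-473, University of Tokyo.

[17] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268, Cambridge University Press.
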